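# How Many Robots Must Move? A Height Threshold in Algebraic Connectivity Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one linearized step of algebraic connectivity maximization in a network of $N$ robots, and we ask how many robots must move when the others are held still. The robots keep a strict minimum distance, the link weights decrease smoothly to zero at the communication range, and the formation lies in a horizontal band. If the height of the band is less than $1/\sqrt2$ times the range, the multiplicity of the algebraic connectivity is bounded independently of $N$. Whenever an improving step exists, a bounded number of robots, not necessarily close to each other, can then make one. This covers all planar formations, although their graphs may contain arbitrarily large complete minors. For every fixed height above the threshold, the largest multiplicity is $\Theta(\sqrt N)$, and $\Theta(N)$ robots must move in the worst case over formations and actuator constraints.

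## 1 Introduction

Ground robots work on a surface, and aerial teams are often confined to a band of altitudes. In both cases, the speed at which the robots reach agreement depends on the algebraic connectivity $\lambda_2$ of their communication graph. Kim and Mesbahi [2] increase $\lambda_2$ by moving the robots according to a sequence of Semi-Definite Programs (SDPs). Simonetto, Keviczky and Babuška [1] split each SDP into small problems, in which a few robots move while the surrounding ones are held still, and then combine the resulting proposals.

In this paper we ask what is lost by holding robots still. *If the centralized SDP can increase $\lambda_2$, how many robots have to take part?* When $\lambda_2$ is simple, one is enough. However, repeated eigenvalues are common in eigenvalue optimization [3], and a motion must then help all the eigenvectors at once. We therefore need to know how large the multiplicity of $\lambda_2$ can be in a robotic network.

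The classical multiplicity bounds are topological. Cheng [4] treats surfaces, and Colin de Verdière [5] treats planar graphs under a transversality condition. Lin, Lippner, Mangoubi and Yau [6] treat 3-connected graphs of bounded genus that satisfy an isoperimetric inequality. These results do not cover robots in the plane, because links cross. If the range exceeds $\sqrt2$ times the minimum distance, as in the simulations of [1], the graph can contain a square grid with both diagonals in every cell. Such grids have arbitrarily large complete minors, so by [5] they support Schrödinger matrices whose second eigenvalue has arbitrarily large multiplicity.

The bounds of Lee and Makarychev [7] require volume doubling and a Poincaré inequality, both of which can fail for a formation. The sublinear bound of Jiang et al. [8], for adjacency matrices of bounded degree, grows with $N$. For planar formations, the best bound we know of is $O(\sqrt N)$, which follows from separators in the spirit of [9].

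Our first contribution replaces $O(\sqrt N)$ by a constant, in the plane and in every band thinner than $1/\sqrt2$ times the range. It rests on a multiplicity bound for bounded-degree graphs drawn with boundedly many crossings per link, provided that crossing links are joined by a link of non-negligible weight (Theorem 2).

The main new step is Lemma 1, which turns a large eigenspace into a well-spread map to a sphere with controlled local energy. Its normalization is related to Forster's radial isotropic position [10] and to the radial projection of [11]. We then adapt the flow method of Biswal, Lee and Rao [12] and of Kelner, Lee, Price and Teng [13], which was developed to bound the size of eigenvalues. The treatment of crossings borrows from Matoušek [14].

Our second contribution shows that the height threshold is exact. In every thicker band we construct formations with multiplicity of order $\sqrt N$, using the weak-coupling idea of Colin de Verdière [15]. With suitably restricted actuators, a fixed fraction of all the robots must then move together.

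Section 2 states the problem and the main result. Section 3 relates the number of moving robots to the multiplicity. Sections 4 and 5 treat thin and thick bands, and Section 6 lists open issues. The separator bound is proven in Appendix A.

## 2 Problem Formulation

We write $\mathbf 1$ for the all-ones vector and $\mathbf e_i$ for the coordinate vectors. Since only one optimization step is considered, we omit the time index.

Robot $i\in\mathcal V=\{1,\dots,N\}$, with $N\ge2$, has position $x_i\in\mathbb R^3$. As in [1], the weights are $w_{ij}=f(d_{ij}^2)$, where $d_{ij}=\|x_i-x_j\|$. Fix $0<\rho_1<\rho_2$.

**Assumption 1.** The function $f$ is continuously differentiable, equals $1$ on $[0,\rho_1]$, vanishes on $[\rho_2,\infty)$, and satisfies $f'<0$ on $(\rho_1,\rho_2)$.

The communication graph $\mathcal G=(\mathcal V,\mathcal E)$ has a link $ij$ when $d_{ij}^2<\rho_2$. Its Laplacian is
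$$L(x)=\sum_{ij\in\mathcal E}w_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top .$$
For a symmetric matrix that annihilates $\mathbf 1$, we let $\lambda_2$ denote its least eigenvalue on $\mathbf 1^\perp$. The corresponding eigenvectors of $L(x)$ are the Fiedler vectors.

**Definition 1.** A formation is *feasible* if $\mathcal G$ is connected and $d_{ij}^2>\rho_1$ for all $i\ne j$. It lies in the *band of height $Z$* if every $x_i$ belongs to $\mathbb R^2\times[0,Z]$.

By comparing volumes, all degrees in a feasible formation are at most
$$D=\big(1+2\sqrt{\rho_2/\rho_1}\big)^3 .$$

Robot $i$ chooses a displacement $z_i$ in a polytope $\mathcal K_i$ containing the origin. In [1], this set is determined by the dynamics and the input constraints. For instance, if a double integrator is at rest and its input set is $\{0\}$ or a segment centered at $0$, then $\mathcal K_i$ is of the same kind. The first-order change of the Laplacian is
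$$\Delta L(z)=\sum_{ij\in\mathcal E}2f'(d_{ij}^2)\,(x_i-x_j)^\top(z_i-z_j)\,(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top. \tag{1}$$

**Definition 2.** A step $z\in\prod_i\mathcal K_i$ is *improving* if
$$\lambda_2\big(L(x)+\Delta L(z)\big)>\lambda_2(L(x))$$
and the linearized separation constraints
$$d_{ij}^2+2(x_i-x_j)^\top(z_i-z_j)>\rho_1,\qquad ij\in\mathcal E,$$
hold. Its *team* is the set $\{i:z_i\ne0\}$. When an improving step exists, $\tau(x,\mathcal K)$ is the least size of the team of such a step.

Consider all feasible formations of at most $N$ robots in the band of height $Z$. Let $m(N,Z)$ be the largest multiplicity of $\lambda_2$ among them. Let $\tau(N,Z)$ be the largest value of $\tau(x,\mathcal K)$, over these formations and all sets $\mathcal K_i$ that admit an improving step.

**Theorem 1** *(Height threshold).* Let Assumption 1 hold and let $0\le Z<\infty$.

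*(i)* Suppose that $Z^2<\rho_2/2$, and put $w_*=f(\rho_2/2+Z^2)>0$. In every feasible formation in the band, the $j$-th smallest eigenvalue of $L(x)$ has multiplicity at most $C_0D^{10}w_*^{-4}j$, where $C_0$ is an absolute constant. With $m_0=2C_0D^{10}w_*^{-4}$, we have for all $N$
$$m(N,Z)\le m_0,\qquad \tau(N,Z)\le m_0(m_0+1)/2 .$$

*(ii)* Suppose that $Z^2>\rho_2/2$. Then, as $N\to\infty$ with $f$ and $Z$ fixed,
$$m(N,Z)=\Theta(\sqrt N),\qquad \tau(N,Z)=\Theta(N).$$

## 3 Teams and Multiplicity

Fix a feasible formation in which $\lambda_2$ has multiplicity $k$. Let the columns of $U$ be an orthonormal basis of Fiedler vectors, and put $A(z)=U^\top\Delta L(z)U$.

If $z$ is improving, testing on the Fiedler vectors shows that $A(z)\succ0$. Conversely, first-order perturbation theory gives
$$\lambda_2\big(L(x)+t\Delta L(z)\big)=\lambda_2(L(x))+t\lambda_{\min}(A(z))+o(t),\qquad t\downarrow0. \tag{2}$$
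The separation constraints hold strictly at $z=0$. Hence, if $z\in\prod_i\mathcal K_i$ and $A(z)\succ0$, then $tz$ is improving for all small $t>0$. Such a step also increases the true connectivity, because $L(x+tz)=L(x)+t\Delta L(z)+o(t)$.

**Proposition 1.** If an improving step exists and all degrees are at most $d$, then
$$k/d\le\tau(x,\mathcal K)\le k(k+1)/2 .$$

*Proof.* A team of size $r$ touches at most $rd$ links, so $A(z)$ has rank at most $rd$. This proves the lower bound.

For the upper bound, let $z$ be improving and write $A(z)=\sum_iA_i$, where $A_i$ is the contribution of $z_i$. Minimize $\sum_it_i$ subject to $t_i\ge0$ and $\sum_it_iA_i=A(z)$. This linear program has $k(k+1)/2$ equality constraints, so it has an optimal solution with at most that many nonzero entries. Comparison with $t=\mathbf 1$ gives $\sum_it_i\le N$. Thus $z_i'=t_iz_i/N$ belongs to $\mathcal K_i$, and $A(z')=A(z)/N\succ0$. A small multiple of $z'$ is improving. $\square$

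The proof also shows that the small team attains at least a fraction $1/N$ of the first-order rate of the whole network.

**Remark 1.** The team may have to be scattered. Take a planar formation whose graph consists of three equal, uniformly weighted paths joined at a hub, and let only the three tips move. Then $k=2$. One tip cannot improve $\lambda_2$, whereas any two can.

## 4 Thin Bands

We prove a statement about general matrices and apply it to robots in Section 4.4. A *drawing* of a graph represents its vertices by distinct points of the plane and its links by simple arcs that avoid the other vertices. A *crossing* is an interior point of two arcs. No point may be interior to three arcs.

**Theorem 2** *(Multiplicity in the presence of crossings).* Let $\mathcal G$ be a finite connected graph with degrees at most $D\ge1$. Let $H$ be a symmetric matrix with $H_{ij}=-a_{ij}<0$ on links, with all other off-diagonal entries zero, and with $\sum_j|H_{ij}|\le\frac12$ for every $i$. Fix $0<\theta\le\frac12$, and call a link *strong* if $a_{ij}\ge\theta$.

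Suppose that $\mathcal G$ has a drawing in which

- every link contains at most $\kappa$ crossings;
- any two crossing links share an endpoint, or a strong link joins an endpoint of one to an endpoint of the other.

If $H$ has $\nu$ negative eigenvalues, counted with multiplicity, then
$$\dim\ker H\le C(\kappa+1)^2D^2\theta^{-4}(\nu+1),$$
where $C$ is an absolute constant.

Links that are not strong may have arbitrarily small weight. Put $k=\dim\ker H$. If $\nu=0$, then $k\le1$ by the Perron–Frobenius theorem, so we assume $\nu\ge1$ and $k\ge1$. We will show that a very large kernel forces $\nu+1$ negative directions.

### 4.1 A balanced map to the sphere

**Lemma 1.** There exist positive numbers $g_i$, a positive probability vector $\mu$, and unit vectors $\phi_i$ in a Euclidean space with the following properties. Put
$$c_{ij}=a_{ij}g_ig_j,\qquad E(\xi)=\sum_{ij\in\mathcal E}c_{ij}(\xi_i-\xi_j)^2,\qquad \eta=72D/k .$$

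*(a)* For every $\xi\in\mathbb R^{\mathcal V}$, the vector $v_i=g_i\xi_i$ satisfies $v^\top Hv=E(\xi)-\sum_i\mu_i\xi_i^2$.

*(b)* For every $i$, we have $\sum_jc_{ij}\|\phi_i-\phi_j\|^2\le4\mu_i$.

*(c)* We have $\sum_i\mu_i\phi_i\phi_i^\top\preceq\eta I$. In particular, $\mu_i\le\eta$ for every $i$.

*(d)* If $il$ is a strong link, then $\sum_jc_{ij}\le3\theta^{-2}c_{il}$.

Sums involving $a_{ij}$ or $c_{ij}$ with fixed $i$ run over the neighbors of $i$.

*Proof.* We proceed in three steps.

*Step 1: smoothing.* The matrix $\frac12I-H$ is entrywise nonnegative and irreducible, with row sums at most $1$. Therefore
$$R=(I+H)^{-1}=\sum_{r\ge0}\left(\tfrac23\right)^{r+1}\left(\tfrac12I-H\right)^r$$
has positive entries and row sums at most $2$.

Let $\Phi_i\in\mathbb R^k$ be the rows of a matrix whose columns form a basis of $\ker H$. They span $\mathbb R^k$ and satisfy
$$H_{ii}\Phi_i=\sum_ja_{ij}\Phi_j. \tag{3}$$
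For a nonzero $k\times k$ matrix $X\succeq0$, define
$$h_i=\|X^{1/2}\Phi_i\|,\qquad b=-Hh,\qquad s=Rb,\qquad g=h+s .$$
By (3) and the triangle inequality, $b\ge0$. The least eigenvalue of $H$ is negative and has a positive eigenvector. Since $h\ge0$ and $h\ne0$, that eigenvector has positive inner product with $b$. Hence $b\ne0$, and all entries of $s$ and $g$ are positive.

We have $(I+H)s=b$ and $(I+H)g=h$. Consequently $Hg=-s$, and
$$\sum_ja_{ij}g_j\le\tfrac32g_i,\qquad b_i+\sum_ja_{ij}s_j\le\tfrac32s_i. \tag{4}$$

*Step 2: balancing.* The function
$$F(X)=h^\top s=h^\top(R-I)h$$
is continuous, homogeneous of degree one, and positive at every nonzero $X\succeq0$. It is therefore bounded below by a positive multiple of $\operatorname{tr}X$, and it attains its minimum on $\{X\succ0:\det X=1\}$.

After changing the basis of $\ker H$, we may assume that $X=I$ is a minimizer. From now on $h,b,s,g$ are evaluated there. After scaling all $\Phi_i$ by a common factor, we may also assume that the numbers $\mu_i=g_is_i$ sum to $1$.

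Near $I$, each $h_i$ is either positive or identically zero, so $F$ is differentiable. By the Lagrange condition, its gradient is a multiple of $I$. Taking the trace identifies the multiple:
$$\sum_{i:h_i>0}\frac{s_i}{h_i}\Phi_i\Phi_i^\top=\frac{F(I)}{k}I\preceq\frac1kI. \tag{5}$$
In particular, $h_is_i\le1/k$ for all $i$.

Applying (4) at $i$ and at a neighbor $j$ gives $a_{ij}b_i\le\frac32a_{ij}s_i\le\frac94s_j$. Also $|H_{ii}|b_i\le\frac34s_i$. Thus
$$b_i^2\le\sum_j|H_{ij}|h_jb_i\le\frac{9(D+1)}{4k}.$$
Since $s=Rb$, it follows that
$$s_i^2\le4\max_jb_j^2\le18D/k. \tag{6}$$

*Step 3: the unit vectors.* Define
$$\phi_i=(\Phi_i/g_i,\ \sigma_i\mathbf e_i)\in\mathbb R^k\oplus\mathbb R^{\mathcal V},\qquad \sigma_i^2=1-h_i^2/g_i^2\le2s_i/g_i .$$
Property (a) follows by expanding $v^\top Hv$ and using $Hg=-s$. The same identity and (3) give
$$\sum_jc_{ij}\|\phi_i-\phi_j\|^2=2\sum_ja_{ij}\big(g_ig_j-\Phi_i^\top\Phi_j\big)=2\mu_i+2H_{ii}(g_i^2-h_i^2)\le4\mu_i,$$
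which is (b). For $p=(p',p'')\in\mathbb R^k\oplus\mathbb R^{\mathcal V}$, (5) and (6) give
$$\sum_i\mu_i\langle\phi_i,p\rangle^2\le2\sum_i\frac{s_i}{g_i}\langle\Phi_i,p'\rangle^2+4\sum_is_i^2(p_i'')^2\le\eta\|p\|^2,$$
which is (c). Finally, if $il$ is strong, (4) gives $g_l\ge\frac23\theta g_i$. Hence $c_{il}\ge\frac23\theta^2g_i^2$, while $\sum_jc_{ij}\le\frac32g_i^2$. This proves (d). $\square$

### 4.2 Routings and link lengths

Call a pair $(i,j)$ *far* if $\|\phi_i-\phi_j\|\ge1$. Every other pair has $\langle\phi_i,\phi_j\rangle>\frac12$. By Lemma 1(c), the pairs that are not far have $\mu\otimes\mu$-measure at most $4\eta$.

Fix an integer $J\ge2$. A *routing* is a probability distribution $\pi$ on oriented simple paths with far endpoints, such that the paths from $i$ to $j$ have total probability at most $J\mu_i\mu_j$. If $p_e$ is the probability that the path uses the link $e$, put
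$$W(\pi)=\sum_{e\in\mathcal E}p_e^2/c_e .$$

We use the Hanani–Tutte theorem [16] in the following form: a graph is planar if it has a continuous map to the plane under which any two edges without a common endpoint have disjoint images.

**Lemma 2.** Every routing satisfies $1/W(\pi)\le C_1D\eta J\theta^{-2}$, where $C_1=72\cdot224$.

*Proof.* Let $P$ be the probability that two independent paths $\gamma,\gamma'$ with law $\pi$ meet in the drawing. We bound $P$ from both sides.

*Step 1: $P\ge1/(72J)$.* Sample $r=8J+1$ independent vertices $v_1,\dots,v_r$ with law $\mu$. Given these vertices, select at most one path for each pair $\alpha<\beta$, independently over the pairs. A path $\gamma$ from $v_\alpha$ to $v_\beta$ is selected with probability $\pi(\gamma)/(J\mu_{v_\alpha}\mu_{v_\beta})$. These probabilities sum to at most $1$.

Unconditionally, each index pair selects $\gamma$ with probability $\pi(\gamma)/J$, and disjoint index pairs behave independently. The pairs that select a path form a graph on $\{1,\dots,r\}$ with $\binom r2/J=4r$ edges on average. The expected number of pairs of disjoint edges whose paths meet is at most $\frac12(4r)^2P$.

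Delete one edge from every such pair. The remaining graph is planar by the Hanani–Tutte theorem, so it has at most $3r$ edges. Therefore $4r-8r^2P\le3r$, and $P\ge1/(8r)\ge1/(72J)$.

*Step 2: $P\le224D\eta\theta^{-2}W(\pi)$.* Write $W=W(\pi)$ and $W_i=\sum_{e\ni i}p_e^2/c_e$, so that $\sum_iW_i=2W$. If $\gamma$ and $\gamma'$ meet, they contain vertices $u$ and $u'$ that are equal or joined by a strong link. We distinguish two cases.

Suppose first that $\|\phi_u-\phi_{u'}\|\le\frac12$. Put
$$o_i(\gamma)=\sum_{j:\,ij\in\gamma}\|\phi_i-\phi_j\|,$$
where the links of $\gamma$ are taken without orientation. One endpoint of $\gamma$ is mapped to a point at distance at least $\frac12$ from $\phi_u$. Follow $\gamma$ from $u$ toward that endpoint until its image first leaves the closed ball of radius $\frac14$ around $\phi_u$. This shows that the sum of $o_i(\gamma)$ over the vertices mapped into the ball is at least $\frac14$. The same holds for $\gamma'$ and $u'$. Unit vectors taken from the two balls are at distance at most $1$, so their inner product is at least $\frac12$. Hence
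$$\sum_{i,j}o_i(\gamma)\,o_j(\gamma')\,\langle\phi_i,\phi_j\rangle^2\ge\frac1{64}. \tag{7}$$

Let $\bar o_i$ be the expectation of $o_i(\gamma)$. By Cauchy–Schwarz and Lemma 1(b), $\bar o_i^2\le4\mu_iW_i$. Using $2\bar o_i\bar o_j\le\bar o_i^2\mu_j/\mu_i+\bar o_j^2\mu_i/\mu_j$ and Lemma 1(c), the expectation of the left side of (7) is at most
$$\sum_i\frac{\bar o_i^2}{\mu_i}\sum_j\mu_j\langle\phi_i,\phi_j\rangle^2\le8\eta W .$$
By Markov's inequality, the first case has probability at most $512\eta W$.

In the second case, $uu'$ is a strong link with $\|\phi_u-\phi_{u'}\|>\frac12$. Lemma 1(b) and (c) give $c_{uu'}\le16\eta$, and then (d) gives $\sum_jc_{uj}\le48\eta\theta^{-2}$. The probability $q_u$ that the path visits $u$ therefore satisfies
$$q_u^2\le\Big(\sum_{e\ni u}p_e\Big)^2\le48\eta\theta^{-2}W_u,$$
and likewise for $u'$. Summing $q_uq_{u'}\le\frac12(q_u^2+q_{u'}^2)$ over all such ordered pairs, we find that the second case has probability at most $96D\eta\theta^{-2}W$.

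Since $\theta\le\frac12$, the two cases add up to at most $224D\eta\theta^{-2}W$. Together with Step 1, this proves the lemma. $\square$

For link lengths $\omega_e$, let $d_\omega$ denote the shortest-path distance in $\mathcal G$.

**Lemma 3.** If $\eta\le1/(4J)$, there exist positive lengths $\omega_e$ such that
$$\sum_ec_e\omega_e^2\le2C_1D\eta J\theta^{-2},\qquad (\mu\otimes\mu)\{(i,j):d_\omega(i,j)<1\}\le2/J .$$

*Proof.* Any set of far pairs of measure at least $1/J$ gives a routing: condition $\mu\otimes\mu$ on the set and choose a path for each pair. The far pairs have measure at least $1-1/J\ge1/J$, so the routings form a nonempty polytope.

Let $\pi^*$ minimize $W$ on this polytope, with value $W^*$ and link probabilities $p_e^*$. Put $\omega_e=p_e^*/(c_eW^*)$. Then $\sum_ec_e\omega_e^2=1/W^*$, and first-order optimality gives $\sum_e\omega_ep_e\ge1$ for every routing.

It follows that the far pairs with $d_\omega<1$ have measure less than $1/J$. Otherwise, routing them along shortest paths would give $\sum_e\omega_ep_e<1$. The pairs that are not far add at most $4\eta\le1/J$. Finally, increase all lengths slightly to make them positive, and apply Lemma 2. $\square$

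### 4.3 Negative directions

We need the padded decomposition theorem of Klein, Plotkin and Rao [17, 18]. It states that there is an absolute constant $\delta>0$ with the following property. Every connected planar graph with positive edge lengths has a random partition of its vertices into parts of diameter at most $\frac12$, such that each vertex is *padded* with probability at least $\frac12$. A vertex is padded if its closed ball of radius $\delta$ lies in its part. All distances are measured in the whole graph.

*Proof of Theorem 2.* Take $J=128(\nu+1)$. If $\eta>1/(4J)$, then $k<288DJ$ and we are done. Otherwise, let $\omega$ be given by Lemma 3.

*Step 1: a planar metric.* Turn every crossing into a vertex, obtaining a planar graph $\mathcal P$. Let $t_e$ be the largest length of a strong link that shares an endpoint with $e$, or $0$ if there is none. Give every piece of $e$ the length $\omega_e'=\omega_e+2t_e$.

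Map each crossing of two links $e,e'$ to an endpoint of $e$ that is equal or strongly linked to an endpoint of $e'$. Map each original vertex to itself. Every vertex of $\mathcal P$ on a link $e$ is then mapped within $\omega$-distance $t_e$ of an endpoint of $e$. Hence the two ends of a piece of $e$ are mapped within $\omega$-distance $\omega_e'$ of each other. Therefore
$$d_{\mathcal P}\ge d_\omega\ \text{ on }\mathcal V,\qquad d_{\mathcal P}(i,j)\le(\kappa+1)\omega_{ij}'\ \text{ for }ij\in\mathcal E. \tag{8}$$
Applying Lemma 1(d) at both ends of each strong link gives $\sum_ec_et_e^2\le6\theta^{-2}\sum_ec_e\omega_e^2$. Consequently
$$\sum_ec_e(\omega_e')^2\le49\theta^{-2}\sum_ec_e\omega_e^2. \tag{9}$$

*Step 2: separated sets.* Give the crossings zero mass. Choose a partition of $\mathcal P$ as above in which the padded vertices have $\mu$-mass at least $\frac12$. By (8) and Lemma 3, the squares of the masses of the parts sum to at most $2/J$. Thus the parts of mass greater than $8/J$ have total mass at most $\frac14$, and the padded vertices of the other parts have mass at least $\frac14$.

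Group these other parts greedily, so that the padded vertices of each group have mass in $[8/J,16/J)$ and the leftover padded mass is less than $8/J$. The number of groups exceeds $J/64-\frac12$, so it is at least $2(\nu+1)$.

*Step 3: test vectors.* Let $\mathcal A_\alpha$ be the set of padded vertices of group $\alpha$, and put
$$\xi^\alpha_i=\max\{0,\ 1-d_{\mathcal P}(i,\mathcal A_\alpha)/\delta\}.$$
These functions have disjoint supports, so at most two of them vary across any link. By (8), (9) and Lemma 3,
$$\Sigma:=\sum_\alpha E(\xi^\alpha)\le196\,C_1\delta^{-2}(\kappa+1)^2D\eta J\theta^{-4}. \tag{10}$$
Keep $\nu+1$ of the functions, each with $E(\xi^\alpha)\le\Sigma/(\nu+1)$. Every combination $\xi=\sum_\alpha y_\alpha\xi^\alpha$ of them satisfies
$$E(\xi)\le\frac{2\Sigma}{\nu+1}\|y\|^2,\qquad \sum_i\mu_i\xi_i^2\ge\frac{\|y\|^2}{16(\nu+1)} .$$
If $\Sigma<1/32$, Lemma 1(a) shows that $H$ is negative definite on a space of dimension $\nu+1$, which is impossible. Hence $\Sigma\ge1/32$. Substituting $\eta=72D/k$ and $J=128(\nu+1)$ in (10) proves the theorem. $\square$

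### 4.4 Application to robotic networks

*Proof of Theorem 1(i).* Project the formation onto the horizontal plane. Suppose that the projections of two links without a common robot meet at a point $O$. Let $P_1$ be the projected endpoint nearest to $O$ among the four, and let $P_2P_3$ be the other projected link.

The closed disk with center $O$ and radius $\min\{|OP_2|,|OP_3|\}$ contains $P_1$. It is itself contained in the closed disk with diameter $P_2P_3$. Thus
$$|P_1P_2|^2+|P_1P_3|^2\le|P_2P_3|^2<\rho_2 .$$
One of the two terms on the left is less than $\rho_2/2$. The corresponding robots have squared distance less than $\rho_2/2+Z^2$, so they are joined by a link of weight at least $w_*$.

Perturb the projected points into general position, by so little that disjoint segments remain disjoint, and draw the links as straight segments. The weights are left unchanged. Any two crossing links are now joined by a link of weight at least $w_*$. In particular, each link has at most $2D^2$ crossings.

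Let $\lambda$ be the $j$-th smallest eigenvalue of $L(x)$. Since $0\le\lambda\le2D$, the absolute row sums of $L(x)-\lambda I$ are at most $2D$. Apply Theorem 2 with
$$H=\frac{L(x)-\lambda I}{4D},\qquad \theta=\frac{w_*}{4D},\qquad \kappa=2D^2,\qquad \nu\le j-1 .$$
This gives the multiplicity bound, and Proposition 1 gives the bound on $\tau(N,Z)$. $\square$

**Remark 2.** Theorem 2 also applies to connected intersection graphs of disks with arbitrary radii and degrees at most $D$. The segment joining the centers of two intersecting disks lies in their union, so crossing links have equal or adjacent endpoints. The $j$-th largest adjacency eigenvalue of such a graph therefore has multiplicity $O(D^{10}j)$.

## 5 Thick Bands

Above the threshold, one chain of robots can pass over another without communicating with it. We use this to build $n$ clusters in which every pair is coupled by links of adjustable weight.

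**Theorem 3** *(Large teams).* Let Assumption 1 hold, let $Z^2>\rho_2/2$, and let $n$ be a positive multiple of $4$. The band of height $Z$ contains a feasible formation of $N=7n^2$ robots, with degrees at most $5$, such that:

*(a)* $\lambda_2$ has multiplicity $n-1$;

*(b)* for suitable sets $\mathcal K_i$, each equal to $\{0\}$ or to a segment centered at $0$, an improving step exists and $\tau(x,\mathcal K)=N/28$.

### 5.1 The formation

Choose a spacing $\ell$ and a height $\zeta$ with
$$\max\{\rho_1,\ \rho_2/2,\ 2(\rho_2-Z^2)\}<\ell^2<\rho_2,\qquad \zeta=\sqrt{\rho_2-\ell^2/2}<Z .$$
Horizontal positions are given below in units of $\ell$. For $1\le p,q\le n$, place the following robots.

- *Row $p$*, at height $0$, consists of the points $(u,2p)$ with $u=3,\dots,3n+2$.
- *Comb $q$*, at height $\zeta$, consists of a spine and teeth. The spine is formed by $(3q+\frac12,\,v+\frac12)$ with $v=1,\dots,2n$. The teeth are $(3q+\frac32,\,2r-\frac12)$ and $(3q-\frac12,\,2r+\frac12)$ with $r=1,\dots,n$.

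Within a layer, two robots are linked exactly when their distance is $\ell$. Thus each row and each comb is connected, and no two of them in the same layer are linked. Between the layers, the least squared distance is $\ell^2/2+\zeta^2=\rho_2$. It occurs at the horizontal offsets $(\pm\frac12,\pm\frac12)$ and produces no link.

Fix $t_0\in(0,\zeta/2]$ so small that $\ell^2+t_0^2<\rho_2$ and $\ell^2/2+(\zeta-t_0)^2>\rho_1$. Lifting row robots to heights at most $t_0$ preserves the separation and the links inside the rows. A robot at height $t>0$ becomes linked exactly to the comb robots at offsets $(\pm\frac12,\pm\frac12)$, because all others have squared horizontal distance at least $5\ell^2/2>\rho_2$. Each new link has weight
$$\varpi(t)=f\big(\ell^2/2+(\zeta-t)^2\big).$$
This function is continuous and strictly increasing on $[0,t_0]$, and $\varpi(0)=0$.

We lift only robots of two kinds:

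- $T_{pq}=(3q+1,2p)$, which acquires three links to comb $q$;
- $S_{pq}=(3q+2,2p)$ with $q<n$, which acquires one link to comb $q$ and one to comb $q+1$.

All degrees remain at most $5$. The heights are chosen in three stages, and they depend on a small parameter $\varepsilon>0$.

First, lift every $T_{pp}$ to height $t_0$. Row $p$ and comb $p$ then form a connected *cluster* of $7n$ robots.

Second, regard the pairs $\{p,q\}$ with $p\le n/2<q$ as a square grid, in which $\{r,q\}$ and $\{r,q+1\}$ are adjacent whenever both belong to the grid. Its side $n/2$ is even, so it has a Hamiltonian cycle $e_1,\dots,e_M$, where $M=n^2/4$ and indices are cyclic. When $e_\alpha$ and $e_{\alpha+1}$ are $\{r,q\}$ and $\{r,q+1\}$ in some order, call $S_{rq}$ the $\alpha$-th *relay*. The $M$ relays are distinct. Lift each of them to the height $t_\varepsilon$ defined by $\varpi(t_\varepsilon)=\varepsilon$.

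Third, take a number $\beta_e\in[3,5]$ for every pair $e=\{p,q\}$ with $1\le p<q\le n$. Lift $T_{pq}$ so that the total weight between clusters $p$ and $q$ is $\varepsilon\beta_e$. The relays contribute $0$ or $2\varepsilon$ to this total. The required heights therefore exist for small $\varepsilon$ and depend continuously on $\beta$.

The resulting formation is feasible. In the rest of this section $n$ is fixed and $\varepsilon\to0$. Implied constants may depend on $n$ but are uniform in $\beta$.

### 5.2 Exact multiplicity

*Proof of Theorem 3(a).* Write $L=L_0+\varepsilon L_1$, where $L_0$ contains the links inside the clusters. Then $L_1$ is bounded. The weights in $L_0$ are bounded away from zero, so $L_0$ is uniformly positive definite on the space $\mathcal Y$ of vectors with zero sum on every cluster.

For $y\in\mathbb R^n$ with zero sum, let $\bar y$ take the value $y_p$ on cluster $p$. Every vector in $\mathbf 1^\perp$ can be written uniquely as $\bar y+v$ with $v\in\mathcal Y$. The forms
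$$Q_e(y)=(y_p-y_q)^2,\qquad e=\{p,q\},$$
are a basis of the quadratic forms on the zero-sum vectors $y$. They satisfy $\sum_eQ_e(y)=n\|y\|^2=\|\bar y\|^2/7$.

Put $\lambda=4\varepsilon/7$. Since $L_0\bar y=0$,
$$(\bar y+v)^\top(L-\lambda I)(\bar y+v)=\varepsilon\sum_e(\beta_e-4)Q_e(y)+2\varepsilon\,\bar y^\top L_1v+v^\top(L-\lambda I)v .$$
For small $\varepsilon$, the last term is uniformly positive definite on $\mathcal Y$. The minimum over $v$ is therefore attained at a unique point $v=Vy$, where $V$ is linear and $\|V\|=O(\varepsilon)$. The minimum value has the form
$$\varepsilon\sum_e\big(\beta_e-4-r_e(\beta)\big)Q_e(y), \tag{11}$$
where each $r_e$ is continuous and $O(\varepsilon)$.

For small $\varepsilon$, the map $\beta\mapsto(4+r_e(\beta))_e$ sends the cube $[3,5]^{\binom n2}$ into itself. By Brouwer's theorem it has a fixed point, at which (11) vanishes identically. For this $\beta$, the matrix $L-\lambda I$ is positive semidefinite on $\mathbf 1^\perp$, and its kernel consists of the vectors $\bar y+Vy$. Thus $\lambda_2=\lambda$, with multiplicity $n-1$. $\square$

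### 5.3 Every relay is needed

*Proof of Theorem 3(b).* Let $\varrho=\ell^2/2+(\zeta-t_\varepsilon)^2$, so that $f(\varrho)=\varepsilon$. Since $\log f(\varrho)\to-\infty$ as $\varrho\uparrow\rho_2$, the ratio $|f'|/f$ is unbounded near $\rho_2$. We may thus let $\varepsilon\to0$ along a sequence on which $|f'(\varrho)|\ge\varepsilon$. For each $\varepsilon$, take $\beta$ as in part (a).

*Step 1: the effect of a relay.* In the original units, the vectors from a relay to its two comb neighbors are
$$(\ell/2,\ \ell/2,\ \zeta-t_\varepsilon)\qquad\text{and}\qquad(-\ell/2,\ -\ell/2,\ \zeta-t_\varepsilon).$$
Let $\vartheta\in(0,1)$ be a small number, chosen below in terms of $n$ only. Give relay $\alpha$ the segment with endpoints $z^\alpha$ and $-z^\alpha$, where
$$z^\alpha=\big(0,\ \pm2/\ell,\ \vartheta/(\zeta-t_\varepsilon)\big).$$
Choose the sign so that the link belonging to the pair $e_{\alpha+1}$ is strengthened. Give every other robot the set $\{0\}$.

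Evaluate (1) for the displacement $z^\alpha$ on the Fiedler vector $\bar y+Vy$, and divide by $2|f'(\varrho)|$. The two links to the combs contribute $B_\alpha(y)+O(\varepsilon)\|y\|^2$, where
$$B_\alpha=(1+\vartheta)Q_{e_{\alpha+1}}-(1-\vartheta)Q_{e_\alpha}.$$
Across the two row links, the Fiedler vector changes by $O(\varepsilon)\|y\|$. These links contribute $O(\varepsilon^2/|f'(\varrho)|)\|y\|^2=O(\varepsilon)\|y\|^2$. The normalized effect of the relay is therefore a form $B_\alpha^\varepsilon=B_\alpha+O(\varepsilon)$.

*Step 2: all relays together improve $\lambda_2$.* We have
$$\sum_\alpha B_\alpha=2\vartheta\sum_\alpha Q_{e_\alpha}.$$
This form is positive definite, because the pairs $e_\alpha$ form a connected graph on the $n$ clusters. Hence $\sum_\alpha B_\alpha^\varepsilon\succ0$ for small $\varepsilon$, and an improving step exists by (2).

*Step 3: no relay can be omitted.* Suppose that one relay is held still. After a cyclic renumbering, it is relay $M$. Define a linear functional $\Lambda$ on quadratic forms by
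$$\Lambda(Q_{e_\alpha})=\Big(\frac{1-\vartheta}{1+\vartheta}\Big)^{\alpha}\quad(1\le\alpha\le M),\qquad \Lambda(Q_e)=1\ \text{ for all other }e .$$
It vanishes on $B_1,\dots,B_{M-1}$. At $\vartheta=0$ it equals half the trace. We fix $\vartheta>0$ so small that $\Lambda$ is positive on every nonzero positive semidefinite form, for each of the $M$ renumberings.

The forms $B_1,\dots,B_{M-1}$ are linearly independent. Every combination of them with a unit coefficient vector is thus nonzero and annihilated by $\Lambda$, so it has a negative eigenvalue. By compactness of the unit sphere, the same holds for $B_1^\varepsilon,\dots,B_{M-1}^\varepsilon$ when $\varepsilon$ is small.

No step that omits a relay can therefore satisfy $A(z)\succ0$. Hence $\tau(x,\mathcal K)=M=N/28$. $\square$

*Proof of Theorem 1(ii).* For the lower bounds, apply Theorem 3 with the largest multiple $n$ of $4$ such that $7n^2\le N$. The bound $\tau(N,Z)\le N$ is trivial, and the bound $m(N,Z)=O(\sqrt N)$ is proven in Appendix A. $\square$

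**Remark 3.** The lower bound of order $N$ uses restricted actuators, but large teams are needed without this restriction too. Suppose that every $\mathcal K_i$ contains a neighborhood of the origin. A small uniform contraction of the formation in Theorem 3 strengthens every link, so it is improving. By Proposition 1, every improving step still moves at least $(n-1)/5$ robots, which is of order $\sqrt N$.

## 6 Conclusions

We have determined, up to constants, the worst-case number of robots that must move to increase the algebraic connectivity, for every fixed band height other than $\sqrt{\rho_2/2}$. Below this height the number is bounded, and above it the number is proportional to the size of the network. In the latter case, there are formations in which no single local problem of [1] with a bounded neighborhood can propose an improving step, although the centralized problem can. Any progress must then come from combining an unbounded number of proposals.

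Several issues remain open. We have not treated the critical height itself, and the constants of Theorem 1(i) are far too large for practical use. The theorem bounds exact multiplicities, so it does not limit the number of nearly equal eigenvalues or guarantee a step length. Finally, for robots that can move in every direction, the worst team size in a thick band lies between the orders $\sqrt N$ and $N$, and we do not know its exact order.

## A The Separator Bound

We prove that $m(N,Z)=O(\sqrt N)$ for every fixed finite $Z$. Put $H=L(x)-\lambda_2I$, which has exactly one negative eigenvalue. Call a set of robots *negative* if the corresponding principal submatrix of $H$ has a negative eigenvalue. Two disjoint negative sets must be joined by a link, since otherwise $H$ would have two negative directions.

Divide the band into cells of full height whose bases are half-open squares of side $\sqrt{\rho_2}$. Each cell contains $O(1)$ robots, with a constant depending on $\rho_1$, $\rho_2$ and $Z$. Links join only equal or touching cells.

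Let $q=\lceil\sqrt N\rceil$. Remove the columns of cells whose index lies in the least populated residue class modulo $q$, and do the same for the rows. This removes at most $2\sqrt N$ robots. The others lie in mutually unlinked boxes with fewer than $q$ cells on each side.

At most one box is negative. If there is one, scan its columns from left to right, and stop at the first column for which the scanned part is negative. Remove this column of the box and the next one, which together contain $O(q)$ robots. The part on the left is not negative, by the stopping rule. The part on the right is not negative, because it has no link to the scanned negative set.

We have obtained a set $\mathcal S$ of $O(\sqrt N)$ robots such that $H$ is positive semidefinite on its complement. In particular, $\mathcal S$ is nonempty. Let $\mathcal S^+$ consist of $\mathcal S$ and its neighbors. Since $\mathcal G$ is connected, every component of $\mathcal G-\mathcal S$ meets $\mathcal S^+$.

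Suppose that a Fiedler vector vanishes on $\mathcal S^+$. Its restriction to any component of $\mathcal G-\mathcal S$ is a null vector of a positive semidefinite irreducible matrix with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, this restriction is either zero or nowhere zero. It vanishes at a vertex of $\mathcal S^+$, so it is zero.

Restriction to $\mathcal S^+$ is therefore injective on the eigenspace of $\lambda_2$, and the multiplicity is at most $(D+1)|\mathcal S|=O(\sqrt N)$. $\square$
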